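# The Price of Hop-by-Hop Routing in Caching Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the joint routing and caching model of Ioannidis and Yeh, a request is either source-routed along a simple path to a server or forwarded hop by hop inside one directed acyclic graph (DAG) per item. We determine how much caching gain, measured against cache-free shortest-path routing, the second option can lose. Against source routes of at most $L$ hops, the worst-case loss factor is exactly $L!$ if the DAGs are chosen, possibly at random, without knowing the demand. It lies between $2^{L-2}$ and $2^{L-1}$ if the demand is known. Against source strategies that serve requests within $h$ hops and keep requests together once they meet, demand-aware DAGs lose a factor $\Theta(2^h)$, however distant the servers are. The lower bounds hold with symmetric weights and unlimited computation. The upper bounds assume that a request may fall back on a shortest path to a server; without this option the loss is unbounded.

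## 1 Introduction

A cache is useful only to requests that are routed through it. Ioannidis and Yeh [1] showed that routing to the nearest server can be arbitrarily worse than optimizing routes and caches together, and they gave joint optimization algorithms for two forwarding architectures. Under *source routing*, each source selects a simple path to a designated server. Under *hop-by-hop routing*, each node selects one next hop per item. To exclude loops, next hops must belong to a DAG whose sinks are the item's servers.

Hop-by-hop routing is the natural option for information centric networks, whose routers forward by content name. It is observed in [1] to be the less expressive option, but the difference is not quantified. The guarantees for it [1, Thms. 5 and 6] take the DAGs as input and compare only with the best strategy inside them.

This leaves two questions. First, *can DAGs be installed in advance so that optimizing inside them is competitive with source routing, whatever the demand?* Second, if they cannot, *does it suffice to choose the DAGs once the demand is known?*

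We call the worst-case ratio between the two caching gains the *price* of hop-by-hop routing. Our contributions are as follows; all upper bounds use the shortest-path fallback of Section 3.2.

- For source routes of at most $L$ hops, demand-oblivious DAGs have price **exactly $L!$**.
- For the same routes, demand-aware DAGs have price **between $2^{L-2}$ and $2^{L-1}$**.
- For *confluent* source strategies, in which requests for an item stay together once they meet, that serve requests within $h$ hops, demand-aware DAGs have price **$\Theta(2^h)$**. If either confluence or knowledge of the demand is dropped, the price is unbounded already for $h=2$.
- There are $n$-node networks with one item and one cache in which source routing eliminates the entire routing cost, while no DAG saves more than a fraction $2/(n-1)$ of it. This is tight within a factor of two.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 states the results and Section 5 concludes. Proofs are in the appendices.

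## 2 Related Work

Caching gain under fixed routes was studied in [2] and extended to variable routes in [1]. Xie et al. [3] analyze the complexity of joint caching and routing and give approximation algorithms for important cases. Schneider and Zhang [4] study how loop-freedom limits the choice of paths in Named Data Networking. We know of no earlier bounds on the caching gain lost to the best possible DAGs.

Related restrictions have been studied for congestion. Chen et al. [5] bound the cost of giving every node a single next hop, and Zuzic, Haeupler and Roeyskoe [6] bound the cost of choosing candidate paths before the demand. Our setting has an additional obstacle: a request stops at a cache, but the cache must itself keep a loop-free route to a server.

The closest combinatorial work is that of Assadi, Hoppenworth and Wein [7] on covering shortest paths by DAGs. For covers without added edges, they obtain from random vertex orders an upper bound that is factorial in the diameter, and they prove an exponential lower bound. Random orders were used earlier by Alon, Yuster and Zwick [8]. Our upper bound $L!$ adapts this idea to prescribed sinks; the new part is the matching lower bound. That bound uses Ramanujan graphs [9] and the usual operator estimate for expander walks [10]. It also yields a factorial lower bound for exact DAG covers of weighted graphs (Remark 1).

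The upper bound $2^{L-1}$ is a random colouring argument in the spirit of [8]. Its lower bound uses the query and update paths of Fenwick's binary indexed tree [11]. The bound $O(2^h)$ uses $st$-numberings [12] as Itai and Rodeh [13] did to build two independent spanning trees. A similar factor $2^k$ is known for subgraphs that preserve reachability under $k$ faults [14], where no single route has to be chosen in advance.

## 3 Model

### 3.1 Networks and Requests

We use the model of [1]. A *network* consists of a connected symmetric graph $G(V,E)$, weights $w_{uv}\ge0$, a catalog $\mathcal C$, integer cache capacities $c_v\ge0$, and a nonempty server set $\mathcal S_i$ for each item $i$. A *demand* assigns a rate $\lambda_{(i,s)}\ge0$ to each request $(i,s)\in\mathcal C\times V$. A *placement* $X$ stores at most $c_v$ items at each node $v$. Servers hold their items outside their caches.

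A *route* for $(i,s)$ is a simple path $p=(p_1,\dots,p_K)$ from $s$ whose last node, and no other, lies in $\mathcal S_i$. Its number of hops equals its number of non-server nodes. If $p_j$ is its first node holding $i$, the request is *served* at $p_j$, at cost
$$\mathrm{cost}(p,X)=\sum_{k<j}w_{p_{k+1}p_k}.$$

Our upper bounds allow $w_{uv}\ne w_{vu}$. All our lower bounds use symmetric weights, a single server node, and capacities at most one.

### 3.2 Caching Gain

The two objectives in [1] subtract the routing cost from different constants, each depending on the available paths. Comparing the architectures requires a common baseline. Let $b(i,s)$ be the least cost of a route for $(i,s)$ when all caches are empty. The *baseline cost* is $\sum\lambda_{(i,s)}b(i,s)$, and the *gain* of a route is
$$g(p,X)=\max\{0,\ b(i,s)-\mathrm{cost}(p,X)\}.$$
For shortest-path routes this is the caching gain of [2].

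The truncation at zero models a *fallback*: a request that would pay more than $b(i,s)$ may set one header bit and take a shortest path. In our lower bounds the truncation helps only hop-by-hop routing, so they also hold without it.

For upper bounds the fallback is necessary. Consider one item with server $t$, a single cache at $v$, and unit-rate sources $s$ and $u$. Let the links $sv,su,st,uv,ut$ have weights $1,1,2,4,4$. The baseline cost is $5$, and the routes $(s,v,u,t)$ and $(u,s,t)$ reduce it to $4$. Under hop-by-hop routing, forwarding from $s$ to $v$ forces $v\to u\to t$, for a total cost of $5$. Otherwise neither source beats its baseline. Without the fallback, hop-by-hop routing therefore saves nothing.

### 3.3 Source Routing Strategies

A *source strategy* $\sigma$ consists of a placement $X$ and a route $p_{(i,s)}$ for each request of positive rate. Its gain is
$$F(\sigma)=\sum_{(i,s)}\lambda_{(i,s)}\,g(p_{(i,s)},X).$$
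The following definitions refer only to routes of positive gain.

- $\sigma$ has *length* at most $L$ if these routes have at most $L$ hops.
- $\sigma$ has *depth* at most $h$ if they are served within $h$ hops.
- $\sigma$ is *confluent* if routes for the same item that leave a common node, not having been served yet, leave it by the same link.

For example, a strategy that serves requests at their nearest replicas along a shortest-path forest is confluent.

### 3.4 Hop-by-Hop Routing Strategies

A linear order $\prec$ on $V$ is *admissible* for item $i$ if the nodes of $\mathcal S_i$ come first and every other node has an earlier neighbor. A path is *descending* if every step leads to an earlier node. We use two simple facts throughout.

- In an admissible order, every node has a descending route.
- A partial list that starts with $\mathcal S_i$, and in which every further node has an earlier neighbor, extends to an admissible order, because $G$ is connected.

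Directing the links out of non-server nodes towards earlier nodes gives a DAG whose sinks are exactly $\mathcal S_i$. Conversely, topological sorting shows that every DAG allowed in [1] is contained in one of this form. We therefore identify DAGs with admissible orders.

Given orders $\prec=(\prec_i)_{i\in\mathcal C}$, define
$$F_{\mathrm{HH}}(\prec)=\max_X\sum_{(i,s)}\lambda_{(i,s)}\max_{p}\,g(p,X),$$
where $p$ ranges over the $\prec_i$-descending routes for $(i,s)$. This value is attained when every node forwards to the earlier neighbor that minimizes its cost. No deterministic or randomized hop-by-hop strategy in these DAGs exceeds it.

### 3.5 The Price of Hop-by-Hop Routing

Fix a class of source strategies.

Its *demand-aware price* is the infimum of all $\rho$ such that, for every network, demand and strategy $\sigma$ in the class, some orders satisfy $\rho\,F_{\mathrm{HH}}(\prec)\ge F(\sigma)$.

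Its *demand-oblivious price* is the infimum of all $\rho$ such that every network has a distribution over orders satisfying $\rho\,\mathbb E[F_{\mathrm{HH}}(\prec)]\ge F(\sigma)$ for all demands and all $\sigma$ in the class. Only the DAGs are oblivious here. The placement and next hops are still optimized with full knowledge of the demand.

## 4 Main Results

### 4.1 DAGs Fixed Before the Demand

The adaptive algorithm of [1] learns the demand inside DAGs that are already in place. Our first theorem limits every algorithm of this kind.

**Theorem 1.** *For every $L\ge2$, the demand-oblivious price for strategies of length at most $L$ is exactly $L!$.*

*Moreover, for every $\varepsilon>0$ there is a network with the following property. For every distribution over DAGs, there is a demand under which a source strategy of length $L$ saves at least a fraction $1-\varepsilon$ of the baseline cost, while $\mathbb E[F_{\mathrm{HH}}]$ is at most a fraction $1/L!+\varepsilon$ of it.*

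In the construction, each item is requested by the nodes at distance $L-1$ from a hidden center in an expander of large girth. One copy at the center could serve them all. However, no order makes appreciably more than a fraction $1/L!$ of the paths on $L$ nodes descending.

The DAG suggested in [1], which forwards only to neighbors closer to a server, does worse. On the same networks its loss is unbounded already for $L=2$.

### 4.2 DAGs Chosen for the Demand

Knowing the demand helps, but the price remains exponential.

**Theorem 2.** *For every $L\ge2$, the demand-aware price for strategies of length at most $L$ lies between $2^{L-2}$ and $2^{L-1}$.*

Call the part of a route beyond the serving cache its *continuation*. A continuation costs nothing, but its nodes must precede the cache in the order, so they cannot forward towards that cache. The lower bound exploits this conflict. All requests pass through a hub that chooses among $2^{L-2}$ caches. Closer caches save more per request, but their continuations cut off the busier sources. This construction uses geometrically increasing rates; the next one uses equal rates.

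### 4.3 Requests Served Nearby

Servers may be distant even when all cache hits are close to their sources. For confluent strategies, the price does not depend on the length of the continuations.

**Theorem 3.** *For every $h\ge1$, the demand-aware price for confluent strategies of depth at most $h$ lies between $2^{h-1}$ and $12\cdot2^h$.*

The upper bound rests on a graph lemma (Lemma 3). Given a rooted forest and two other nodes, there is a random path between these nodes that avoids any given non-separating root path of at most $h$ nodes with probability $\Omega(2^{-h})$.

The lower bound also settles the dependence on the size of the network.

**Corollary 1.** *On networks with $n$ nodes, the demand-aware price is at most $n-1$. For every $n=2^h+1$ with $h\geq 1$, there is an instance with one item, one unit cache, equal rates and weights in $\{0,1\}$ in which source routing has zero cost, while every DAG saves at most a fraction $2/(n-1)$ of the baseline cost.*

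Both assumptions of Theorem 3 are needed.

**Theorem 4.** *The demand-aware price for strategies of depth at most $2$ is infinite. So is the demand-oblivious price for confluent strategies of depth at most $2$.*

### 4.4 Several DAGs per Item

Suppose each item has $k$ DAGs, and a source names one of them in the request header. The inner maximum in $F_{\mathrm{HH}}$ then ranges over routes that descend in at least one of $k$ orders.

**Corollary 2.** *With $k$ DAGs per item, the prices in Theorems 1, 2 and 3 become $\Theta(1+L!/k)$, $\Theta(1+2^L/k)$ and $\Theta(1+2^h/k)$, respectively, with absolute implied constants.*

Thus a constant price against routes of $L$ hops takes $\log_2L!\pm O(1)$ bits of DAG identifier without knowledge of the demand, and $L\pm O(1)$ bits with it.

## 5 Conclusions

No choice of DAGs extends the hop-by-hop guarantees of [1] to a constant fraction of the cost saved by source routing. We determined the worst-case loss exactly for demand-oblivious DAGs and within a factor of two for demand-aware DAGs. Closing this factor remains open. So does finding the demand-aware price in terms of $L$ when rates and weights have bounded ratios.

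## Appendix A: Preserving Requests

All upper bounds follow one pattern. Fix a source strategy $\sigma$ with placement $X$. An admissible order for item $i$ *preserves* $(i,s)$ if some descending route from $s$ has gain at least $g(p_{(i,s)},X)$ under $X$.

If random orders preserve each request with probability at least $1/\rho$, then keeping the placement $X$ gives $\mathbb E[F_{\mathrm{HH}}]\ge F(\sigma)/\rho$. In particular, some outcome attains this value.

We may thus treat one item at a time. Requests of zero gain, and requests served at their source, are always preserved. Every other request is served at a non-server node different from its source.

## Appendix B: Proof of Theorem 1

### B.1 Upper Bound

Rank the non-server nodes uniformly at random. Let $U$ be the set of non-server nodes that start a route whose non-server nodes have decreasing ranks. List the servers, then list $U$ by increasing rank.

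The second node of such a route is a server or a node of $U$ of lower rank. So the list extends to an admissible order. A fixed route of at most $L$ hops has decreasing ranks with probability at least $1/L!$. In that case all its non-server nodes lie in $U$, and the route is descending. The construction does not use the demand.

### B.2 Graphs with Few Descending Paths

We count a path and its reverse separately.

**Lemma 1.** *For all $L\ge2$, $\delta>0$ and $\gamma$, there is a regular graph $H$ of degree at least $1/\delta$ and girth at least $\gamma$ in which, under every linear order, at most a fraction $1/L!+\delta$ of the paths on $L$ nodes are descending.*

*Proof.* By [9], for every prime $q\equiv1\pmod4$ there are $(q+1)$-regular graphs of arbitrarily large girth in which every adjacency eigenvalue but the first has absolute value at most $2\sqrt q$. Take such a graph with $N$ nodes, degree $\Delta=q+1$, and girth at least $\max\{\gamma,L\}$.

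Its adjacency matrix divided by $\Delta$ is
$$A=\tfrac1N\mathbf 1\mathbf 1^{\top}+R,\qquad \|R\|\le\mu:=2/\sqrt\Delta.$$
Given an order, cut it into $m$ consecutive blocks of at most $\alpha N$ nodes each, where $\alpha=1/m+1/\Delta$. This is possible because $N>\Delta$. Let $\Pi_j$ be the coordinate projection onto block $j$. Then $\|\Pi_j\mathbf 1\|^2\le\alpha N$ and $\|\Pi_jA\Pi_k\|\le\alpha+\mu$.

The number of walks whose nodes lie in blocks $j_1,\dots,j_L$, in turn, is therefore
$$\Delta^{L-1}\,\mathbf 1^{\top}\Pi_{j_1}A\,\Pi_{j_2}\cdots A\,\Pi_{j_L}\mathbf 1\le N\Delta^{L-1}(\alpha+\mu)^L.$$
A descending path has $j_1\ge\dots\ge j_L$, and there are $\binom{m+L-1}{L}$ such sequences. The graph has $N\Delta(\Delta-1)^{L-2}$ paths on $L$ nodes. So the descending fraction is at most
$$\binom{m+L-1}{L}\Big(\frac{\Delta}{\Delta-1}\Big)^{L-2}(\alpha+\mu)^L.$$
As $\Delta\to\infty$ this tends to $\binom{m+L-1}{L}m^{-L}$, which tends to $1/L!$ as $m\to\infty$. Choose first $m$ and then $q$ large enough. ∎

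**Remark 1.** Let $h=L-1\ge2$ and $\gamma>2h$. Give the links of $H$ weight $1$, and add a node joined to all others with weight $h/2+1/4$. Every shortest path now has at most $h$ hops, and every $h$-hop path of $H$ is the unique shortest path between its ends. For small $\delta$, preserving all distances exactly by acyclic subgraphs thus requires at least $(h+1)!$ of them.

### B.3 Lower Bound

**The network.** Put $h=L-1$ and fix an integer $D>\max\{h,h/\varepsilon\}$. Take $H$ from Lemma 1 with $\delta=\varepsilon/2$ and $\gamma=2(D+h)$. Let it have $N$ nodes and degree $\Delta$. Give every link of $H$ weight $1$ and every node of $H$ a unit cache. Add a server $t$ for a catalog of $N$ items, and join it to every node by a link of weight $D$.

**The demand.** Let $\varphi$ be a bijection from the items to the nodes of $H$. Exactly $M=\Delta(\Delta-1)^{h-1}$ nodes are at distance $h$ from $\varphi(i)$ in $H$. Each of them requests $i$ at rate $1/M$. The baseline cost is $ND$.

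**Source routing.** Store $i$ at $\varphi(i)$. Route each request along its shortest path in $H$ to $\varphi(i)$, and then to $t$. These routes have $L$ hops, and the gain is $N(D-h)\ge(1-\varepsilon)ND$.

**Hop-by-hop routing.** Fix the orders, a placement, and descending routes. Let $\beta_i(v)$ be the fraction of the $M$ paths of $h$ hops in $H$ ending at $v$ that are $\prec_i$-descending.

A request $(i,s)$ of positive gain reaches its serving cache $y$ by a path in $H$ of fewer than $D$ hops. There are two cases.

1. *The path contains $\varphi(i)$.* By the girth bound, its part up to $\varphi(i)$ is the $h$-hop path from $s$. That path is then descending. Such requests for $i$ have total rate at most $\beta_i(\varphi(i))$.

2. *The path avoids $\varphi(i)$.* Suppose two such sources $s,s'$ of item $i$ are served at the same cache $y$. Let their $h$-hop paths enter $\varphi(i)$ from neighbors $z,z'$. The walk from $z$ through $s,y,s'$ to $z'$ avoids $\varphi(i)$ and has at most $2(h-1)+2(D-1)$ hops. If $z\ne z'$, this yields a cycle shorter than $\gamma$. Hence $z=z'$. Since $y$ stores one item, it serves such requests at total rate at most $1/\Delta$.

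Each request gains at most $D$, so
$$F_{\mathrm{HH}}(\prec)\le D\Big(\sum_i\beta_i(\varphi(i))+\frac N\Delta\Big).$$
Now choose $\varphi$ uniformly and independently of the orders. Lemma 1 gives $\mathbb E[\beta_i(\varphi(i))]\le1/L!+\delta$, and $1/\Delta\le\delta$. Hence $\mathbb E[F_{\mathrm{HH}}]\le(1/L!+\varepsilon)ND$. Some fixed $\varphi$ satisfies the same inequality in expectation over the orders. ∎

In this network all nodes of $H$ are equally far from $t$. The DAG that forwards only to closer neighbors thus contains only the links into $t$. Each cache then serves only its own node, and the gain is at most $ND/M$. Since $M\ge\Delta\ge2/\varepsilon$, this proves the last claim of Section 4.1.

## Appendix C: Proofs of Theorems 2 and 4

### C.1 Upper Bound in Theorem 2

Let $R$ be the set of non-server nodes that cache the item under $\sigma$. Colour every other non-server node red or blue, independently and uniformly.

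Let $U$ consist of the servers and of all nodes that start a route whose non-server nodes are red or in $R$. Every node on such a route lies in $U$. List $U$ in breadth-first order from the servers within $G[U]$.

Let $W$ be the set of blue nodes that can reach $R\cap U$ through blue nodes. Choose a forest of cheapest such paths, with links weighted in the response direction. Append $W$ to the list, parents before children, and extend to an admissible order.

Consider a route of at most $L$ hops from $s$, served at $v\in R$ with $v\ne s$. No node before $v$ lies in $R$, and at most $L-1$ nodes of the route are coloured. With probability at least $2^{-(L-1)}$, all nodes before $v$ are blue and all coloured nodes after $v$ are red.

In that case $v\in U$ and $s\in W$. The forest path from $s$ descends to a copy and costs no more than the original route. Continuing it by a descending route shows that the request is preserved. ∎

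### C.2 Hub Networks

Take a graph on $\{0,\dots,m\}$ that contains the link $\{0,m\}$ and a tree spanning $\{0,\dots,m-1\}$. The tree is rooted at the *hub* $0$, and parents are smaller than their children. Let $A_k$ be the tree path from $k$ to $0$. Assume that for every $0\le k<m$:

(a) every link $\{a,a'\}$ with $a<k<a'$ has $a\in A_k$;

(b) there is an increasing path $B_k$ from $k+1$ to $m$.

Give the tree links weight $0$ and all other links weight $1$. Fix $\varepsilon\in(0,1)$. For $0\le k<m$, add a node $v_k$ with a unit cache. Join it to $0$ with weight $1-\varepsilon^{k+1}$ and to $k+1$ with weight $1$. There are no other caches.

There is one item, with server $m$. Node $k<m$ requests it at rate $\varepsilon^{-(k+1)}$. Every source has baseline $1$.

**Lemma 2.** *When all caches hold the item, the route $(A_k,v_k,B_k)$ contributes exactly $1$ to the source-routing gain, for every $0\le k<m$. Every admissible order has $F_{\mathrm{HH}}\le1/(1-\varepsilon)$.*

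*Proof.* The nodes of $A_k$ are at most $k$ and those of $B_k$ exceed $k$, so the route is simple. Its gain is $\varepsilon^{k+1}$, which proves the first claim.

Fix an admissible order. A source $k$ has positive gain only at a cost below $1$. This requires that $A_k$ be descending and be followed by a cache that precedes $0$. If no cache precedes $0$, the gain is zero. Otherwise, let $j$ be the smallest index with $v_j\prec0$. Every request then gains at most $\varepsilon^{j+1}$.

All nodes on a descending route from $v_j$ precede $0$. This route therefore avoids $0$, moves first to $j+1$, and visits no other cache.

Let $j<k<m$. The route passes from $j+1\le k$ to $m>k$, so it visits $k$ or uses a link $\{a,a'\}$ with $a<k<a'$. By (a), it meets $A_k$ in either case. Some node of $A_k$ thus precedes $0$, so $A_k$ is not descending.

Only the sources $k\le j$ remain. Their total contribution is at most $\sum_{k\le j}\varepsilon^{j-k}\le1/(1-\varepsilon)$. ∎

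### C.3 Lower Bound in Theorem 2

Let $m=2^{L-2}$, and let $\ell(x)$ be the largest power of two dividing $x$. Besides $\{0,m\}$, take for each $0<x<m$ the tree link $\{x,x-\ell(x)\}$ and the non-tree link $\{x,x+\ell(x)\}$.

Write $k$ with $L-2$ binary digits. The path $A_k$ clears the one digits of $k$, starting from the lowest.

Every link has the form $\{a,a+2^r\}$ with $2^r$ dividing $a$. If $a<k<a+2^r$, then $a$ is $k$ with its last $r$ digits cleared, so $a\in A_k$. This proves (a).

For (b), start at $x=k+1$ and replace $x$ by $x+\ell(x)$ until $x=m$. Each step turns the lowest zero digit of $x-1$ into a one. So $B_k$ has one non-server node for each zero digit of $k$.

The path $A_k$ consists of the hub and one node for each one digit of $k$. Counting $v_k$ as well, every route $(A_k,v_k,B_k)$ has exactly $L$ non-server nodes. By Lemma 2, the price is at least $(1-\varepsilon)2^{L-2}$ for every $\varepsilon\in(0,1)$. ∎

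### C.4 Proof of Theorem 4

Let the tree be the star centered at $0$. Add $\{0,m\}$ and the links $\{k,k+1\}$ for $0<k<m$. Conditions (a) and (b) hold, and the routes of Lemma 2 are served within two hops. The demand-aware price at depth $2$ is therefore at least $(1-\varepsilon)m$, for every $m$.

For the second claim, consider the $m$ demands that keep only one source each. Each has a confluent strategy of depth at most $2$ and gain $1$. Storing the item in every cache is optimal for all of them. By Lemma 2, their hop-by-hop gains thus sum to at most $1/(1-\varepsilon)$ under every order. Under any distribution over orders, one of these demands has expected gain at most $1/((1-\varepsilon)m)$. ∎

## Appendix D: Proof of Theorem 3

### D.1 Lower Bound

Take a complete binary tree with $2^{h-1}$ leaves, ordered from left to right, and attach a node $v$ to its root. All these links have weight $0$. Add a server $t$ for a single item. The only cache is a unit cache at $v$, and every leaf requests the item at rate $1$.

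For a leaf $x$, list from left to right the siblings of the non-root nodes on its path to the root. Let $B_x$ be the path that starts at $v$, visits these siblings in order, and ends at $t$. Add the links of all the paths $B_x$, with weight $1$. The network has $2^h+1$ nodes, and every source has baseline $1$.

Under source routing, leaf $x$ climbs the tree to $v$ and continues along $B_x$. This strategy is confluent, has depth $h$, and costs nothing. Its gain is $2^{h-1}$.

We claim that the root paths of any two distinct leaves together separate $v$ from $t$. Let $a$ be the lowest common ancestor of the two leaves, with left child $a_0$ and right child $a_1$. Let $S$ consist of $a_0$, $a_1$ and the root path of $a$. The two root paths cover $S$.

Call a tree node *left* if all its leaves lie under $a_0$ or further left. Call it *right* if all its leaves lie under $a_1$ or further right. Every tree node outside $S$ is of one kind. Declare $v$ left and $t$ right.

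No zero-weight link of $G-S$ joins the two sides. Moreover, every path $B_y$ contains a node of $S$ that is preceded only by left nodes and followed only by right nodes:

- if $y$ lies under $a_0$, this node is $a_1$;
- if $y$ lies under $a_1$, it is $a_0$;
- otherwise, it is the highest node on the root path of $a$ that is not an ancestor of $y$.

So no link of $G-S$ joins the two sides, which proves the claim.

Under hop-by-hop routing, a leaf has positive gain only if its tree path to $v$ is descending. If two leaves had this property, $v$ would precede all nodes of both root paths. A descending route from $v$ would then avoid them, contradicting the claim. Hence $F_{\mathrm{HH}}\le1$. ∎

### D.2 A Random Path That Avoids Root Paths

Put $r_j=3\cdot2^j-2$, so that $r_0=1$ and $r_j=2r_{j-1}+2$.

**Lemma 3.** *Let $x\ne y$ be nodes in the same component of an undirected graph $H$. Let a family of disjoint rooted trees in $H-\{x,y\}$ be given. For a tree node $u$, let $A_u$ be the node set of its path to the root. For every $j\ge0$ there is a random $x$–$y$ path $Q$ such that*
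$$\Pr[Q\cap A_u=\emptyset]\ge1/r_j$$
*whenever $|A_u|\le j$ and $A_u$ does not separate $x$ from $y$.*

*Proof.* We use induction on $j$. The case $j=0$ is vacuous, so let $j\ge1$. Discard the other components of $H$. Add one-node trees so that every node except $x$ and $y$ lies in a tree.

Contract each tree to a vertex. Let $Z_1,\dots,Z_m$ be the trees that individually separate $x$ from $y$, in the order in which $x$–$y$ paths of the contracted graph meet them. Let $X_k$ and $Y_k$ be the components of $H-Z_k$ containing $x$ and $y$. Then $Z_l\subseteq X_k$ for $l<k$, and $Z_l\subseteq Y_k$ for $l>k$.

*Trees that do not separate.* Duplicate every $Z_k$ in the contracted graph. No single vertex now separates $x$ from $y$. By Menger's theorem there are two internally disjoint $x$–$y$ paths; if $x$ and $y$ are adjacent, take that link twice. Since trees are connected, we obtain $x$–$y$ paths $Q'$ and $Q''$ in $H$ such that every tree other than the $Z_k$ is missed by at least one of them.

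*Crossing one separating tree.* Form $H_k$ from $H$ by contracting $X_k$ to $x$ and $Y_k$ to $y$. Let $z_k$ be the root of $Z_k$.

If $z_k$ separates $x$ from $y$, let $Q_k$ be any $x$–$y$ path in $H_k$. The lemma then asserts nothing about nodes of $Z_k$. Otherwise, obtain $Q_k$ by applying the induction hypothesis in $H_k-z_k$, with parameter $j-1$, to the subtrees rooted at the children of $z_k$.

Suppose $u\in Z_k$ satisfies the two conditions of the lemma. Then $A_u\setminus\{z_k\}$ has at most $j-1$ nodes and does not separate $x$ from $y$ in $H_k-z_k$. Hence $Q_k$ misses $A_u$ with probability at least $1/r_{j-1}$, and with certainty if $u=z_k$.

Viewed in $H$, the path $Q_k$ runs from a neighbor of $Z_k$ in $X_k$ to a neighbor of $Z_k$ in $Y_k$. Its interior avoids $X_k\cup Y_k$, and so meets no other $Z_l$.

*Joining alternate crossings.* Let $J$ be the set of odd indices in $\{1,\dots,m\}$, or the set of even ones. We build an $x$–$y$ path $Q_J$ that meets each $Z_k$ with $k\in J$ only in nodes of $Q_k$. If $J$ is empty, any path will do.

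Suppose $k,k+2\in J$. The last node of $Q_k$ lies in $Y_k$. It also lies in $X_{k+1}\cup Z_{k+1}$, because it is adjacent to $Z_k\subseteq X_{k+1}$. Follow a path inside $Y_k$ from this node towards $y$ until it first meets $Z_{k+1}$. Before then, the path stays in $Y_k\cap X_{k+1}$, which meets no $Z_l$.

Symmetrically, the first node of $Q_{k+2}$ is joined to $Z_{k+1}$ without meeting any other $Z_l$. As $Z_{k+1}$ is connected, we can link $Q_k$ to $Q_{k+2}$ while avoiding all trees indexed by $J$.

Finally, join $x$ to the first crossing inside $X_{\min J}$, and join the last crossing to $y$ inside $Y_{\max J}$. These two sets also avoid the trees indexed by $J$. The resulting walk contains the required path $Q_J$.

*The distribution.* Independently of the $Q_k$, choose each of $Q',Q''$ with probability $1/r_j$, and each of the two paths $Q_J$ with probability $r_{j-1}/r_j$. These probabilities sum to one.

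Let $u$ satisfy the conditions of the lemma. If its tree is not among the $Z_k$, then $Q'$ or $Q''$ misses $A_u$. If $u\in Z_k$, the path misses $A_u$ with probability at least $(r_{j-1}/r_j)(1/r_{j-1})$. Both cases give the bound $1/r_j$. ∎

### D.3 Upper Bound

Fix an item and merge its servers into one node $t$. An admissible order of the merged graph gives an admissible order of $G$.

By confluence, the parts of the positive-gain routes up to their serving caches form disjoint trees rooted at those caches. Add one-node trees to cover all remaining nodes except $t$. Contract the trees to obtain a connected graph $G'$.

**Block structure.** Decompose $G'$ into blocks, that is, maximal 2-connected subgraphs and bridges. The *top* of a block is its vertex nearest to $t$. Every vertex $Z\ne t$ is a non-top vertex of exactly one block $K(Z)$. Call the top of $K(Z)$ the *parent* of $Z$. This defines children, descendants and levels, with $t$ at level $0$.

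We use two standard properties. The proper descendants of $Z$ are adjacent only to one another and to $Z$. Every other neighbor of $Z$ lies in $K(Z)$.

For each edge $\{c,z\}$ of a 2-connected graph, the vertices can be numbered starting at $c$ and ending at $z$ so that every other vertex has both an earlier and a later neighbor [12]. Apply this to each block, with $c$ its top, and delete $c$ from the list. In the resulting list, and also in its reverse, every vertex is adjacent to the top or to an earlier vertex. For a bridge this is trivial.

**The random order.** Toss two independent fair coins. The first decides whether all block lists are reversed. The second decides whether the odd or the even levels are *active*. Let $O(Z)$ be the union of the top of $K(Z)$ and the trees listed before $Z$ in that block. Then $Z$ is adjacent to $O(Z)$.

Start the order with $t$. Process the trees level by level, following the list within each block. After a tree is processed, all its nodes will have been placed. In particular, $O(Z)$ is placed before the turn of $Z$.

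- *If $Z$ is inactive*, append its unplaced nodes so that each has an earlier neighbor. This is possible because $Z$ is connected and adjacent to $O(Z)$.

- *If $Z$ is active*, let $v$ be its root. Let $H_Z$ be the subgraph of $G$ induced by $Z$, its child trees and $O(Z)$, with $O(Z)$ merged into one node $y$. Apply Lemma 3 in $H_Z$ with $x=v$ and $j=h$, using the rooted subtrees that form $Z-v$. Append the nodes of the resulting path $Q$, other than $y$, in the direction from $y$ to $v$. Then append the remaining nodes of $Z$ by increasing depth in $Z$.

An active tree places nodes only in itself and in its children, which are inactive. So when its turn comes, none of the nodes it appends has been placed before. Every appended node has an earlier neighbor, and the final order is admissible.

**Preservation.** Consider a request from $s\ne v$ served at the root $v$ of $Z$. Let $A_s$ be the set of nodes before $v$ on its route. Then $|A_s|\le h$. The continuation from $v$ avoids $A_s$, because the route is simple.

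Let $z$ be the first node of the continuation outside $Z$ and its descendants. It belongs to a vertex of $K(Z)$ other than $Z$. With probability at least $1/4$, the coins put $z$ in $O(Z)$ and make $Z$ active. Condition on any such outcome of the coins.

Before reaching $z$, the continuation may enter the proper descendants of a child $Z'$ of $Z$. Every such excursion starts and ends in $Z'$, so it can be replaced by a path inside the tree $Z'$. Hence $A_s$ does not separate $v$ from $y$ in $H_Z$.

By Lemma 3, $Q$ misses $A_s$ with probability at least $1/r_h$. The nodes of $A_s$ are then placed after $v$, by increasing depth. The tree path from $s$ to $v$ is therefore descending, and the request is preserved.

Each request is thus preserved with probability at least $1/(4r_h)>1/(12\cdot2^h)$. ∎

## Appendix E: Proofs of the Corollaries

**Corollary 1.** For each item, choose one of its non-server sources uniformly at random; there are at most $n-1$. List the servers, then the other nodes of this source's route in reverse, and extend to an admissible order. Each request is preserved with probability at least $1/(n-1)$. The example is that of Appendix D.1, which has $(n-1)/2$ sources. ∎

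**Corollary 2.** Suppose one random order preserves a request with probability at least $1/\rho$. Then, under the same placement, one of $k$ independent orders preserves it with probability at least
$$1-(1-1/\rho)^k\ge \frac{k}{k+\rho}.$$
The price is therefore at most $1+\rho/k$, with $\rho=L!$, $2^{L-1}$ and $12\cdot2^h$, respectively.

Conversely, the gain with $k$ orders per item is at most the sum of the $k$ individual values of $F_{\mathrm{HH}}$. Choosing one of the $k$ families uniformly shows that the price falls by a factor of at most $k$. The price is also at least $1$, as witnessed by a single source that can cache its only item. ∎
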